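\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,cite}
\usepackage[margin=1in]{geometry}
\def\x{{\bf x}}\def\y{{\bf y}}\def\w{{\bf w}}\def\X{{\bf X}}\def\W{{\bf W}}
\def\R{\mathbb R}\def\E{\mathbb E}\def\F{\mathbb F}
\def\cH{\mathcal H}\def\cA{\mathcal A}\def\cS{\mathcal S}\def\cV{\mathcal V}\def\cR{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Deterministic matrices that attain the optimal $\ell_2/\ell_1$-optimization strong threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

The analysis in \cite{Sto09,Sto10} shows that for a Gaussian matrix and long blocks, $\ell_2/\ell_1$-optimization recovers all vectors with a fraction $\beta<1/2$ of nonzero blocks once the ratio $\alpha$ of equations to unknowns exceeds $4\beta(1-\beta)$. The design of deterministic matrices was singled out as a hard problem in \cite{Sto13}. Here we construct, deterministically and in polynomial time, matrices that attain this entire curve whenever the block-length is at least a fixed power of the number of blocks. Their null-spaces are explicit sections of $\ell_1^n(\ell_2^d)$ whose Euclidean distortion is asymptotically optimal, including the constant. We also show that no matrix improves on the curve, even if $\ell_1$ is replaced by any other absolute norm of the block magnitudes.

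\vspace*{0.2in}\noindent{\bf Index Terms: Linear systems of equations; $\ell_2/\ell_1$-optimization; deterministic compressed sensing.}

\section{Introduction}

A central problem of compressed sensing is to find a sparse solution of
\begin{equation}
A\x=\y,\label{eq:system}
\end{equation}
where $A$ is an $M\times N$ matrix and $M<N$. We work in the linear regime, where $M=\alpha N$ and $\x$ has at most $\beta N$ nonzero components, for constants $\alpha,\beta$. It is known from \cite{CRT,Don} that for suitable random $A$ the sparse solution can be found by minimizing $\|\x\|_1$ subject to (\ref{eq:system}). Much subsequent work has located the pairs $(\alpha,\beta)$ for which this method and its relatives succeed.

These results do not exhibit a good matrix, and no efficient test is known that confirms a sampled one works for all sparse vectors up to the threshold. Lossless expanders give deterministic matrices in the linear regime \cite{CRVW,BGIKS}, but their proven sparsity levels are far below the Gaussian ones. In this paper we close this gap for vectors whose nonzero components come in long blocks.

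\section{Block-sparse signals and $\ell_2/\ell_1$ thresholds}

Let $N=nd$ and divide $\x$ into $n$ blocks $\X_1,\dots,\X_n$ of length $d$. The blocks of a vector $\w$ are likewise $\W_i$. We call $\x$ $k$-block-sparse if at most $k$ of its blocks are nonzero. The $\ell_2/\ell_1$-algorithm is
\begin{equation}
\min\ \sum_{i=1}^n\|\X_i\|_2\quad\mbox{subject to}\quad A\x=\y.\label{eq:l2l1}
\end{equation}
Its \emph{strong threshold} $\beta_s$ is the largest asymptotic ratio $k/n$ at which it recovers every $k$-block-sparse vector. The \emph{weak threshold} concerns one fixed vector.

For Gaussian matrices, Stojnic, Parvaresh and Hassibi \cite{SPH} proved that $\beta_s$ approaches $1/2$ as $\alpha\to1$ and $d\to\infty$. Stojnic \cite{Sto09,Sto10} obtained attainable strong thresholds for all $\alpha$ and $d$. As $d$ grows they approach the curve
\begin{equation}
\alpha=4\beta(1-\beta),\qquad\mbox{that is,}\qquad\beta=\tfrac12(1-\sqrt{1-\alpha}).\label{eq:curve}
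\end{equation}
In \cite{Sto13} he determined the Gaussian weak threshold exactly. That paper also points to the difficulty of designing a deterministic $A$, which has to handle every support and every choice of block directions at once.

We design such matrices for $d\ge n^C$, so the number of blocks can be a fixed power of $N$. Our main result, Theorem \ref{thm:main}, is a polynomial-time construction of $A$ with at most $\alpha N$ rows and
\begin{equation}
\sum_{i=1}^n\|\W_i\|_2\ge\sqrt{(\alpha-\epsilon)n}\,\|\w\|_2\qquad\mbox{whenever }A\w=0.\label{eq:kashin}
\end{equation}
Here $C$ depends only on $\alpha$ and $\epsilon$. The constant $\alpha$ is best possible, since every matrix of this size has a null vector supported on $\lfloor\alpha n\rfloor+1$ blocks. Inequality (\ref{eq:kashin}) gives recovery up to (\ref{eq:curve}), and Theorem \ref{thm:threshold} shows that no matrix goes beyond (\ref{eq:curve}). For constant $d$ we reach the same curve when (\ref{eq:l2l1}) is run on a finer partition (Theorem \ref{thm:constant}).

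We briefly mention the closest deterministic approaches. Block coherence \cite{EKB} certifies only $O(\sqrt n)$ nonzero blocks at a fixed $\alpha<1$, whatever the block-length. The construction of \cite{BDFKK} passes the square-root barrier by a small power. Iverson and Miller \cite{IM} compute block restricted isometry constants exactly for certain ensembles, whose dimensions grow very quickly with $n$ and for which $\alpha\to1$. Explicit Euclidean sections of $\ell_1$ and $\ell_1(\ell_2)$ were built from uncertainty principles, extractors and expanders in \cite{Ind,GLR,FHS}, with a loss in either the dimension or the distortion. Sharp spectral bounds can be derandomized for a fixed list of operators \cite{OW}, whereas (\ref{eq:kashin}) involves exponentially many. To our knowledge, the only deterministic way to reach (\ref{eq:curve}) has been a search taking time exponential in $n$.

Section \ref{sec:key} collects the known theorems we use. Section \ref{sec:lower} contains the construction, Section \ref{sec:upper} the matching upper bound, and Section \ref{sec:disc} a discussion.

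\section{Key theorems}\label{sec:key}

From now on $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and logarithms are to base $2$. An operator on some factors of a tensor product is extended by the identity to the other factors, and scalars stand for multiples of the identity. We write $\tau$ for the normalized trace and $\tau_{\cS}$ for the normalized partial trace over a factor $\cS$.

\begin{theorem}[Null-space characterization \cite{SPH}]\label{thm:nsp}
Let $S\subseteq[n]$. Every $\x$ supported on the blocks in $S$ is the unique solution of (\ref{eq:l2l1}) with $\y=A\x$ if and only if $\sum_{i\in S}|\W_i|<\sum_{i\notin S}|\W_i|$ for all nonzero $\w\in\ker A$.
\end{theorem}

The next three theorems supply our pseudorandom objects. The first combines the Margulis--Gabber--Galil expanders with Gillman's bound.

\begin{theorem}[Expander walks \cite{Gil,HLW}]\label{thm:walk}
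For each square $n$ there is an explicit $8$-regular multigraph on $[n]$ with the following property. For $f:[n]\to[0,1]$, the average of $f$ over a uniformly random walk with $L$ vertices exceeds the mean of $f$ by more than $\theta$ with probability at most $Ce^{-c\theta^2L}$. The constants $c,C>0$ are absolute.
\end{theorem}

\begin{theorem}[Constant-seed condensers \cite{Raz}]\label{thm: raz}
For all constants $\delta,\gamma,\theta\in(0,1/2)$ there are a constant $C$ and a constant power of two $q_0$ with the following property. For every large $\ell$ there is a polynomial-time map ${\rm Cond}:\{0,1\}^\ell\times[q_0]\to\{0,1\}^m$ with $\ell/C\le m\le C\ell$ such that, if $z$ has min-entropy at least $\delta\ell$ and $i$ is independent and uniform, then ${\rm Cond}(z,i)$ is within total variation distance $\theta$ of a distribution of min-entropy at least $(1-\gamma)m$.
\end{theorem}

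\begin{theorem}[Orthogonal designs \cite{OSP}]\label{thm:osp}
For $D$ a power of two there is an explicit family of $D\times D$ orthogonal matrices, indexed by $O(s\log D+\log(1/\theta))$ bits, over which every monomial of even degree at most $2s$ in the matrix entries has average within $\theta$ of its Haar average.
\end{theorem}

We also need two standard facts about a Haar matrix $U\in O(D)$.

\begin{theorem}[\cite{Mec,CS}]\label{thm:haar}\
\begin{enumerate}
\item Let $f$ be a polynomial of degree at most $4$ that is $1$-Lipschitz on $O(D)$, $D>4$, in the Frobenius norm. Then $P(|f(U)-\E f|>u)\le2e^{-cDu^2}$.
\item If $B,B'$ are traceless orthogonal matrices, then $\E\,U^TBU=0$ and, for every matrix $X$,
\[
\E\,U^TBUXU^TB'U=c_1\tau(X)+c_2X+c_3X^T,
\]
where $c_1=\tau(BB')+O(1/D)$ and $c_2,c_3=O(1/D)$ do not depend on $X$.
\end{enumerate}
\end{theorem}
The first is concentration of measure on the two components of $O(D)$, on which such an $f$ has the same mean. The second is the degree-four Weingarten formula.

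\section{Lower-bounding $\beta_s$ -- deterministic $A$}\label{sec:lower}

Fix $\alpha\in(0,1)$ and a small rational $\eta<1/25$. Until Section \ref{sec:sum}, $n$ is a large power of $4$. Call weights $t_1,\dots,t_n$ \emph{admissible} if $\eta\le t_i\le2/\eta$ and $\frac1n\sum_it_i^{-1}\le1$, and let $T$ multiply block $i$ by $t_i$. We will construct $A$, with $n$ blocks of length $n^{O(1)}$ and at most $\alpha$ rows per column, such that
\begin{equation}
T+\eta^{-1}A^TA\succeq\alpha-32\eta\qquad\mbox{for all admissible weights.}\label{eq:goal}
\end{equation}
Constants, including those in $O(\cdot)$, never depend on $n$ or on the weights. Objects of constant size are built into the algorithm.

The rows are added in a constant number of rounds. Each round adds $h$ rows per column and raises a lower bound on the spectrum by almost $h$, in the spirit of the barrier method \cite{BSS}. A girth argument will control all but a polynomially small fraction of the eigenvalues. For given weights, the rest can be moved by a rotation that depends on a seed of $O(\log n)$ bits, and most seeds work. As we cannot select a seed for all weights at once, we read it from an additional tensor factor. Reading it in a single basis would make $A$ a direct sum over seeds, which is no better than its worst summand. Different groups of rows therefore read their seeds in incompatible ways, so that every vector meets good seeds in most groups.

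\subsection{A frame adapted to the blocks}

The first lemma uses a tensor square to shorten a search, as in \cite{IS}.

\begin{lemma}\label{lem:frame}
There are $\rho_0>0$ and a power $e$ of $4$, depending only on $\eta$, with the following property. For each constant $\rho\le\rho_0$ that is a power of $1/4$ there is a constant $r\ge2/\eta$ such that, for $L$ a large power of $4$, one can find in time $2^{O(L)}$ maps $K_1,\dots,K_r:\R^L\otimes\R^e\to\R^{\rho eL}$ with
\begin{equation}
(1-\eta)\rho\preceq\sum_aK_a^TK_a\preceq(1+\eta)\rho,\qquad\|rK_a\Lambda K_a^T-\tau(\Lambda)\|\le\eta^2\|\Lambda\|\label{eq:frame}
\end{equation}
for all $a$ and all diagonal $\Lambda$ on $\R^L$.
\end{lemma}
\begin{proof}
Let $\ell=\sqrt{eL}$ and $\theta=\eta^2/3$. Let $X_1,\dots,X_{r_0}$ be independent $\sqrt\rho\,\ell\times\ell$ matrices with independent uniform entries $\pm\ell^{-1/2}$, acting on $\R^{\sqrt L}\otimes\R^{\sqrt e}$. For a unit vector $v$ and a diagonal sign matrix $\Lambda$ on $\R^{\sqrt L}$, Bernstein's inequality gives $|v^TX_a\Lambda X_a^Tv-\tau(\Lambda)|\le\theta/2$ except with probability $2\exp(-c\theta^2\ell)$. Take a union bound over a $1/4$-net of $9^{\sqrt\rho\,\ell}$ vectors and the $2^{\ell/\sqrt e}$ sign matrices. If $e$ is large and $\rho_0$ is small, then with probability $1-o(1)$
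\[
\|X_a\Lambda X_a^T-\tau(\Lambda)\|\le\theta\|\Lambda\|
\]
for all sign matrices, and by convexity for all diagonal $\Lambda$. The same argument applied to the rows shows that $r_0^{-1}\sum_aX_a^TX_a$ lies between $(1\pm\theta)\sqrt\rho$ when $r_0$ is a large constant. Only $O(L)$ signs are involved, so exhaustive search finds and verifies such matrices in time $2^{O(L)}$.

Take the $r=r_0^2$ maps $r_0^{-1}X_a\otimes X_b$. The first inequality in (\ref{eq:frame}) is immediate. A diagonal $\Lambda$ on $\R^{\sqrt L}\otimes\R^{\sqrt L}$ is a direct sum of diagonal matrices on the first factor. We may therefore apply the displayed bound to one factor at a time, with total error at most $(\theta(1+\theta)+\theta)\|\Lambda\|$.
\end{proof}

Let $\Omega$ be the set of walks with $L$ vertices in the graph of Theorem \ref{thm:walk}, and put
\[
\cH=\R^\Omega\otimes\R^L\otimes\R^e,\qquad\cH_\rho=\R^\Omega\otimes\R^{\rho eL}.
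\]
Assign coordinate $(\omega,i,\cdot)$ of $\cH$ to the block named by the $i$-th vertex of $\omega$. The graph is regular, so all blocks have the same length. Choose $L=\Theta(\log n)$, a power of $4$, so that for any admissible weights the average of $t_i^{-1}$ exceeds $1+\eta$ on at most a fraction $1/n$ of the walks. Then $\dim\cH=n^{O(1)}$. Let $\hat T$ equal the identity on these exceptional walks and $T$ on the others. By (\ref{eq:frame}),
\begin{equation}
{\rm rank}(T-\hat T)\le\frac{\dim\cH}n,\qquad K_a\hat T^{-1}K_a^T\preceq\frac{1+2\eta}r,\qquad\|K_a\|^2\le\frac{1+\eta^2}r\le\eta.\label{eq:That}
\end{equation}

\subsection{Seeds}

Call $\Phi(U)$ a \emph{test of size $s$} if it is an $s\times s$ matrix that is a sum of $O(1)$ products. Each product has two or four factors of the form $U\otimes I$ or $U^T\otimes I$, alternating with fixed matrices of norm $O(1)$.

\begin{lemma}\label{lem:seed}
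Given $\delta\in(0,1/2]$ and $C\ge1$, there are $\gamma,m_0>0$ depending only on $\delta$ and $C$ with the following property. Let $D\in[n,n^C]$ be a power of two and let $m_0\log n\le m=O(\log n)$. One can construct in time $n^{O(1)}$ matrices $U(y)\in O(D)$, $y\in\{0,1\}^m$, such that for any test of size $O(n^{-\delta}D)$, any constant $\zeta>0$ and all large $n$,
\[
\|\Phi(U(y))-\E\Phi(U)\|\le\zeta
\]
for all but a fraction $2^{-2\gamma m}$ of the seeds $y$. The expectation is over Haar measure.
\end{lemma}
\begin{proof}
Let $s=\lfloor m/(C'C\log n)\rfloor$, with $C'$ a large absolute constant. Theorem \ref{thm:osp} gives a family that matches all even moments of degree at most $8s$ to within $D^{-20s}$.

Put $\Phi_0=\Phi-\E\Phi$. For unit vectors $v,v'$ the function $v^T\Phi_0(U)v'$ is $O(1)$-Lipschitz. Theorem \ref{thm:haar} and a net argument give $\|\Phi_0\|=O(n^{-\delta/2})$ except with probability $\exp(-n^{-\delta}D)$, and $\|\Phi_0\|=O(1)$ always. So $\tr(\Phi_0^T\Phi_0)^s$ has Haar mean $O(Dn^{-\delta s})$.

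The coefficients of an entry of $\Phi_0$ have absolute sum $O(D^8)$, so those of this trace have absolute sum $O(D^{18s})$. Its mean over the family is therefore also $O(Dn^{-\delta s})$. By Markov's inequality the fraction of failing seeds is $O(n^{C-\delta s})$. Choose $m_0$ so that $s\ge3C/\delta$. For large $n$ the fraction is then at most $n^{-\delta s/2}$, and $\gamma=\delta/(8C'C)$ suffices.
\end{proof}

A \emph{resolution} of a space is a family of mutually orthogonal projections that sum to the identity. The next lemma combines incoherent bases with a condenser, following the approach of \cite{Ind,GLR,FHS}.

\begin{lemma}\label{lem:unc}
Given $\gamma,\theta\in(0,1/2)$, there is a constant power of two $q$ with the following property. For every large $m'$ one can construct in time $2^{O(m')}$ an integer $m$ with $m'\le m=O(m')$, a space $\cR$ whose dimension is a power of two, and $q$ resolutions $(\pi_{l,y})_{y\in\{0,1\}^m}$ of $\cR$, such that
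\[
\frac1q\sum_{l=1}^q\sum_{y\in\mathcal B}\pi_{l,y}\preceq\theta\qquad\mbox{whenever }|\mathcal B|\le2^{(1-\gamma)m}.
\]
\end{lemma}
\begin{proof}
Let $q_1\ge4/\theta$ be a power of two. Take $q_1$ distinct rational rotations of the plane through angles in $(0,\pi/4)$, and let $O_1,\dots,O_{q_1}$ be their $\ell$-th tensor powers on $\cR=\R^{\{0,1\}^\ell}$. There is $\delta=\delta(q_1)\in(0,1/2)$ such that all entries of $O_o^TO_{o'}$, $o\ne o'$, are at most $2^{-2\delta\ell}$ in absolute value. Apply Theorem \ref{thm: raz} with parameters $\delta,\gamma/2,\theta/4$, choosing $\ell=O(m')$ so that $m\ge m'$. For $l=(o,i)\in[q_1]\times[q_0]$ let
\[
\pi_{l,y}=O_o\,{\rm diag}\big({\bf 1}[{\rm Cond}(z,i)=y]\big)_z\,O_o^T.
\]
Call $z$ heavy if ${\rm Cond}(z,i)\in\mathcal B$ for more than a fraction $\theta/2$ of the $i$. There are fewer than $2^{\delta\ell}$ heavy points. Otherwise a uniformly random heavy point would be mapped into $\mathcal B$ with probability at most $\theta/4+2^{-\gamma m/2}<\theta/2$.

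Let $P_o$ project onto the columns of $O_o$ with heavy indices. Then $\|P_oP_{o'}\|\le2^{-\delta\ell}$ for $o\ne o'$, so $\|\sum_oP_o\|\le1+q_12^{-\delta\ell}\le2$. The operator in the lemma is at most $\theta/2+q_1^{-1}\sum_oP_o\preceq\theta$.
\end{proof}

We cannot simply give these $q$ resolutions to $q$ groups of rows, because we have no bound on the resulting cross terms. Instead each group receives its own space $\cR$, and one shared space of constant dimension decides which resolution the group uses. The following lemma shows that bad seeds remain rare. It is a form of monogamy of entanglement (compare \cite{TFKW}), proved by successive measurements as in \cite{BH}.

\begin{lemma}\label{lem:mono}
Given $q$, for every large $p$ there are rational orthonormal bases $(f_{c,l})_{l\le q}$ of $\R^q$, $c=1,\dots,p$, with the following property. If $b_{c,l}$ are orthogonal projections on spaces $\cR_c$ with $\sum_lb_{c,l}\preceq\eta^2q$ for each $c$, then on $\R^q\otimes\cR_1\otimes\dots\otimes\cR_p$,
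\[
\frac1p\sum_{c,l}f_{c,l}f_{c,l}^T\otimes b_{c,l}\preceq3\eta.
\]
\end{lemma}
\begin{proof}
For a Haar basis and a unit vector $v$, the mean of $\sum_l\ip v{f_l}^4$ is $3/(q+2)$. By the law of large numbers and the density of rational orthogonal matrices, for large $p$ there are rational bases with $\frac1p\sum_{c,l}\ip v{f_{c,l}}^4\le4/q$ for all unit $v$. We also require $p\ge q^2/\eta^2$.

Fix a unit vector $\psi$ in the tensor product, and write $b^{(1)}=b$, $b^{(0)}=I-b$. Draw $l_1,\dots,l_p$ independently and uniformly. Then draw $o\in\{0,1\}^p$ with probability $|\prod_cb_{c,l_c}^{(o_c)}\psi|^2$. Let $\psi_c$ be the normalization of $\prod_{c'\le c}b_{c',l_{c'}}^{(o_{c'})}\psi$, and let $X_c=q\,o_c\,f_{c,l_c}f_{c,l_c}^T$. Summing over the outcomes shows that the quadratic form we want to bound equals
\[
\E\Big\langle\psi_p,\frac1p\sum_cX_c\psi_p\Big\rangle\le\E\Big\|\frac1p\sum_cX_c\Big\|.
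\]
Given $(l_{c'},o_{c'})_{c'<c}$, the mean of $X_c$ is $\bar X_c=\sum_ls_{c,l}f_{c,l}f_{c,l}^T$. Here $s_{c,l}=\ip{\psi_{c-1}}{b_{c,l}\psi_{c-1}}\in[0,1]$ and $\sum_ls_{c,l}\le\eta^2q$. By Cauchy--Schwarz, $\|\frac1p\sum_c\bar X_c\|\le\sqrt{\eta^2q\cdot4/q}=2\eta$. The matrices $X_c-\bar X_c$ are martingale differences, so their average has expected Frobenius norm at most $q/\sqrt p\le\eta$.
\end{proof}

\subsection{The matrix}\label{sec:matrix}

Let $h\le\min(\rho_0,\eta^3/4,\alpha)$ be a power of $1/4$, and let $J=\lfloor\alpha/h\rfloor$. The matrix will act on $\cV_J$, where
\[
\cV_j=\cH\otimes\Gamma_1\otimes\dots\otimes\Gamma_J\otimes\cA_1\otimes\dots\otimes\cA_j.
\]
The block of a coordinate is determined by its $\cH$ component. We use constants $1/2=\delta_0\ge\delta_1\ge\dots\ge\delta_J>0$. Lemma \ref{lem:bulk} will supply $\delta_j$ from the constants of the first $j$ rounds. Round $j$ makes the following choices, in order. We omit the index $j$ from most of them.

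\begin{enumerate}
\item \emph{Constants.} Let $n^C$ bound the dimension of $\cH\otimes\bigotimes_{i<j}(\Gamma_i\otimes\cA_i)$. Take $\gamma,m_0$ from Lemma \ref{lem:seed} for $(\delta_{j-1},C)$. Take $q$ from Lemma \ref{lem:unc} for $(\gamma,\eta^2)$, and a power $p$ of $4$ from Lemma \ref{lem:mono}. Put $\rho=h/p$, and take $K_1,\dots,K_r:\cH\to\cH_\rho$ from Lemma \ref{lem:frame}.

\item \emph{Seeds.} For $c=1,\dots,p$, use Lemma \ref{lem:unc} to obtain $\cR_c$ and resolutions $\pi^c_{l,y}$, with a seed length $m_c=O(\log n)$ such that
\begin{equation}
m_c\ge m_0\log n,\qquad\gamma m_c\ge2+\sum_{c'<c}m_{c'}.\label{eq:lengths}
\end{equation}
Let $\cA_j=\R^q\otimes\cR_1\otimes\dots\otimes\cR_p$ and $\Pi^c_y=\sum_lf_{c,l}f_{c,l}^T\otimes\pi^c_{l,y}$. For each $c$ this is a resolution of $\cA_j$. For $c\ne c'$ and any matrices $X_{y,y'}$,
\begin{equation}
\Big\|\sum_{y,y'}X_{y,y'}\otimes\Pi^c_y\Pi^{c'}_{y'}\Big\|\le q^2\max_{y,y'}\|X_{y,y'}\|.\label{eq:cross}
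\end{equation}
Indeed, for each of the $q^2$ pairs $(l,l')$ the projections $\pi^c_{l,y}\otimes\pi^{c'}_{l',y'}$ form a resolution.

\item \emph{Girth.} Introduce new free generators $g_{c,a}$ for $c\le p$ and $a\le r$. Let $\F_j$ be the free group on all generators introduced so far. As in \cite{Mar}, embed $\F_j$ in the free group generated by $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. It acts by left multiplication on the $16^{b-1}$ matrices over $\mathbb Z/2^b$ that are congruent to $I$ modulo $2$. Take the largest $b$ with $16^{b-1}\le n^{\delta_{j-1}/J}$, and let $u_j$ be this permutation representation, acting on $\Gamma_j$. A word of length $\ell$ has entries of size $2^{O(\ell)}$. Hence, for a constant $\kappa_j>0$,
\begin{equation}
\tr u_j(g)=0\quad\mbox{for all }g\ne1\mbox{ of length at most }\kappa_j\log n.\label{eq:girth}
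\end{equation}

\item \emph{Rows.} Let $\cS=\cH_\rho\otimes\bigotimes_{i<j}(\Gamma_i\otimes\cA_i)$. Its dimension $D$ is a power of two in $[n,n^C]$. Let $\sigma$ be a cyclic shift of its $D$ coordinates, and let $U_c(y)\in O(D)$ come from Lemma \ref{lem:seed} with $m=m_c$. Define
\begin{gather}
C_{c,a}=K_a\otimes u_j(g_{c,a})\otimes\dots\otimes u_J(g_{c,a}),\nonumber\\
G_c(U)=\sum_{a=1}^r\sigma^{2^a}U\,C_{c,a},\qquad G_c=\sum_yG_c(U_c(y))\otimes\Pi^c_y.\label{eq:rows}
\end{gather}
\end{enumerate}

The matrix $A$ is the stack of the $G_c$ from all rounds. It has $Jh\le\alpha$ rows per column and norm $O(1)$. Its size and construction time are $n^{O(1)}$.

These choices are not circular. The exponent $\gamma$ does not depend on $q,p,r$, which affect only how large $n$ must be. Later rounds enter (\ref{eq:rows}) only through the orthogonal matrices $u_i(g_{c,a})$, on which no constant depends. Since the $\delta_i$ are nonincreasing,
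\begin{equation}
\dim(\Gamma_j\otimes\dots\otimes\Gamma_J)\le n^{\delta_{j-1}},\qquad\dim\cV_{j-1}=O(n^{\delta_{j-1}}D).\label{eq:spect}
\end{equation}

\subsection{Almost all eigenvalues}

Fix admissible weights, and define on $\cV_j$
\[
Y_j=T+\eta^{-1}\sum_{\text{rounds}\,\le j}\ \sum_cG_c^TG_c-\lambda_j,\qquad\lambda_j=(1-24\eta)jh-7\eta.
\]
Our aim is $Y_J\succeq0$, which implies (\ref{eq:goal}). Let $E_j$ be the span of the eigenvectors of $Y_j$ with eigenvalues below $\eta$. Let $Z_j=\phi(Y_j)$, where $\phi(x)=1/\max(x,\eta)$. Set $\Gamma_0=\R$.

\begin{lemma}\label{lem:bulk}
The constant $\delta_j$ can be chosen so that $\dim E_j\le n^{-2\delta_j}\dim\cV_j$. Moreover $Z_j\preceq\hat Z+\Xi$ for symmetric operators satisfying
\[
\tau_{\Gamma_j}(\hat Z)\preceq\hat T^{-1}+2\eta,\qquad\|\Xi\|=O(1),\qquad{\rm rank}\,\Xi=O(n^{-1}\dim\cV_j).
\]
\end{lemma}
\begin{proof}
For $j=0$ we have $E_0=0$ and $Z_0\preceq T^{-1}$, so (\ref{eq:That}) suffices. Let $j\ge1$. The first $j$ rounds act on $\Gamma_j$ only through $u_j$. Letting $c$ run over all their groups of rows, we can write
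\[
G_c=\sum_aV_{c,a}\otimes u_j(g_{c,a}),
\]
where $V_{c,a}$ is the map $K_a$ of the relevant round followed by an orthogonal matrix. Let $\hat Y$ be $Y_j$ with $T$ replaced by $\hat T$. Let $\tilde Y$ be $\hat Y$ with $u_j$ replaced by the regular representation on $\ell_2(\F_j)$. We first prove a bound of the type in \cite{Leh}:
\begin{equation}
\tilde Y\succeq2\eta+\hat T\otimes P_1,\label{eq:tree}
\end{equation}
where $P_1$ projects onto the coordinate of the identity element.

Form a bipartite graph with a variable for each $x\in\F_j$ and a check for each pair $(c,x)$. Join check $(c,x)$ to the variables $g_{c,a}^{-1}x$. A cycle would give a nontrivial relation among the generators, so the graph is a forest. Root each component at a variable, with the identity as one of the roots. For a square-summable vector $w$, the value at a check is $v+v'$. Here $v=V_{c,a}w(x)$ comes from its parent $x$, and $v'$ is the sum of the terms from its children. By (\ref{eq:That}), $\sum_aV_{c,a}\hat T^{-1}V_{c,a}^T\preceq1+2\eta$. Two applications of Cauchy--Schwarz give
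\[
\eta^{-1}|v+v'|^2+\sum_{\text{children }x'}\ip{w(x')}{\hat Tw(x')}\ \ge\ \eta^{-1}|v+v'|^2+\frac{|v'|^2}{1+2\eta}\ \ge\ \frac{|v|^2}{1+3\eta}.
\]
Now sum over all checks. Each variable other than a root is a child exactly once. Each variable $x$ is a parent for all pairs $(c,a)$ except at most one. By (\ref{eq:frame}) and (\ref{eq:That}), it contributes to the right side at least
\[
\frac{(1-\eta)jh-\eta}{1+3\eta}\,|w(x)|^2\ge(jh-5\eta)|w(x)|^2\ge(\lambda_j+2\eta)|w(x)|^2.
\]
The term $\ip{w(1)}{\hat Tw(1)}$ has not been used. This proves (\ref{eq:tree}).

By (\ref{eq:girth}), every polynomial $f$ of degree at most $\frac12\kappa_j\log n$ satisfies
\begin{equation}
\tau_{\Gamma_j}(f(\hat Y))=f(\tilde Y)_{1,1},\label{eq:moments}
\end{equation}
where the right side is the diagonal block at the identity element. Let the constant $B\ge1$ bound the norms of $Y_j,\hat Y,\tilde Y$. Take $f(x)=((B-x)/(B-\eta))^s$ with $s=\lfloor\frac12\kappa_j\log n\rfloor$. This polynomial is nonnegative on $[-B,B]$, at least $1$ below $\eta$, and $n^{-\Omega(1)}$ on $[2\eta,B]$. By (\ref{eq:tree}) and (\ref{eq:moments}), only a fraction $n^{-\Omega(1)}$ of the eigenvalues of $\hat Y$ lie below $\eta$. By the rank bound in (\ref{eq:That}), passing to $Y_j$ changes this fraction by at most $1/n$. This gives $\delta_j$.

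For the second claim, take a polynomial $f$ of constant degree within $\eta$ of $\phi$ on $[-B,B]$. Put $\hat Z=f(\hat Y)+\eta$ and $\Xi=f(Y_j)-f(\hat Y)$. The rank of $\Xi$ is at most $\deg f$ times that of $Y_j-\hat Y$. By (\ref{eq:moments}) and (\ref{eq:tree}),
\[
\tau_{\Gamma_j}(\hat Z)\preceq(\tilde Y^{-1})_{1,1}+2\eta\preceq\hat T^{-1}+2\eta.\qedhere
\]
\end{proof}

\subsection{The remaining eigenvalues}

\begin{lemma}\label{lem:step}
If $Y_{j-1}\succeq0$, then $Y_j\succeq0$.
\end{lemma}
\begin{proof}
We use the notation of round $j$. Write $Z=Z_{j-1}$, and let $P$ project onto $E_{j-1}$. By Lemma \ref{lem:bulk} and (\ref{eq:spect}), $P$ has rank $O(n^{-\delta_{j-1}}D)$. Let $Q=\sum_aK_a^TK_a$ and
\[
N_c(U)=G_c(U)^TG_c(U)-Q=\sum_{a\ne b}C_{c,a}^T\,U^T\sigma^{2^b-2^a}U\,C_{c,b}.
\]

\emph{Haar averages.} The space $\cS$ contains the factor $\Gamma_{j-1}$. Lemma \ref{lem:bulk} and (\ref{eq:That}) therefore give
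\[
\tau_\cS(K_bZK_b^T)\preceq\frac{1+2\eta+2\eta(1+\eta^2)}r+O\Big(\frac{{\rm rank}\,\Xi}D\Big)\preceq\frac{1+5\eta}r,
\]
since the error is $O(n^{-1/2})$ by (\ref{eq:spect}). The same bound holds with $C_{c,b}$ in place of $K_b$, because they differ by an orthogonal matrix acting outside $\cS$.

For large $n$, the numbers $2^b-2^a$ with $a\ne b$ are nonzero and distinct modulo $D$. Apply the second part of Theorem \ref{thm:haar} on the factor $\cS$. Partial transposition on $\cS$ increases norms by at most the dimension of the remaining factors, which is at most $\sqrt n=o(D)$. We obtain $\E N_c(U)=0$ and
\[
\E\,N_c(U)ZN_c(U)=\sum_{a\ne b}C_{c,a}^T\,\tau_\cS(C_{c,b}ZC_{c,b}^T)\,C_{c,a}+o(1)\preceq(1+5\eta)(1+\eta)\rho+o(1).
\]

\emph{Good seeds.} Let $\zeta=\eta\rho/(4pq^2)$ and $N_{c,y}=N_c(U_c(y))$. Call $y$ good for $c$ if
\begin{align}
\|PN_{c,y}P\|&\le\zeta,\label{eq:g1}\\
PN_{c,y}ZN_{c,y}P&\preceq(1+7\eta)\rho,\label{eq:g2}\\
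\|PN_{c,y}ZN_{c',y'}P\|&\le\zeta\quad\mbox{for all }c'<c\mbox{ and all }y'.\label{eq:g3}
\end{align}
Each of these matrices, restricted to $E_{j-1}$, is a test in $U_c(y)$ to which Lemma \ref{lem:seed} applies. By (\ref{eq:lengths}) there are at most $2^{\gamma m_c}$ tests, so at most a fraction $2^{-\gamma m_c}$ of the seeds are bad for $c$. Put $B_c=\sum_{y\text{ bad}}\Pi^c_y$. Lemmas \ref{lem:unc} and \ref{lem:mono} give
\begin{equation}
\frac1p\sum_cB_c\preceq3\eta.\label{eq:bad}
\end{equation}

\emph{The gain of one round.} For $w\in\cV_j$ set
\[
x=Pw,\qquad x'=w-x,\qquad x_c=(I-B_c)x,\qquad z=\sum_cG_c^TG_cx_c.
\]
The projection $B_c$ commutes with $P$ and with $G_c$. Thus $Px_c=x_c$ and $\ip{G_cx_c}{G_cx}=|G_cx_c|^2$. By (\ref{eq:frame}), (\ref{eq:g1}) and (\ref{eq:bad}),
\[
\sum_c|G_cx_c|^2\ge(1-2\eta)\rho\sum_c|x_c|^2\ge(1-5\eta)h|x|^2.
\]
Since $\eta^{-1}|G_cw|^2\ge2\ip{G_cx_c}{G_cw}-\eta|G_cx_c|^2$, it follows that
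\begin{equation}
\eta^{-1}\sum_c|G_cw|^2\ge(2-11\eta)h|x|^2+2\ip z{x'}.\label{eq:gain}
\end{equation}

Next write $z=z_0+z_1$, where $z_0=\sum_cQx_c$ and $z_1=\sum_c\sum_{y\text{ good}}(N_{c,y}\otimes\Pi^c_y)x$. As $\|Z\|\le1/\eta$,
\[
\ip{z_0}{Zz_0}\le4h^2\eta^{-1}|x|^2\le\eta^2h|x|^2.
\]
In $\ip{z_1}{Zz_1}$, bound the terms with $c=c'$ by (\ref{eq:g2}), and the other terms by (\ref{eq:g3}) and (\ref{eq:cross}). This gives
\[
\ip{z_1}{Zz_1}\le\big((1+7\eta)h+p^2q^2\zeta\big)|x|^2\le(1+8\eta)h|x|^2.
\]
By the triangle inequality, $\ip z{Zz}\le(1+5\eta)^2h|x|^2\le(1+11\eta)h|x|^2$.

Finally, $Y_{j-1}$ is nonnegative on the range of $P$. On the orthogonal complement it equals $Z^{-1}\succeq\eta$. Using $h\le\eta^2$ and completing the square,
\begin{align*}
\ip w{Y_{j-1}w}+2\ip z{x'}&\ge h|x'|^2+(1-\eta)\ip{x'}{Z^{-1}x'}+2\ip z{x'}\\
&\ge h|x'|^2-\frac{\ip z{Zz}}{1-\eta}\ \ge\ h|x'|^2-(1+13\eta)h|x|^2.
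\end{align*}
Together with (\ref{eq:gain}), this shows that $Y_{j-1}+\eta^{-1}\sum_cG_c^TG_c\succeq(1-24\eta)h=\lambda_j-\lambda_{j-1}$.
\end{proof}

\subsection{The null-space inequality}\label{sec:sum}

The preceding derivation leads to our main theorem.

\begin{theorem}[Optimal deterministic null-spaces]\label{thm:main}
Let $0<\epsilon<\alpha<1$. There are a constant $C$ and a deterministic algorithm that, given a sufficiently large $n$ and any $d\ge n^C$, outputs in time $(nd)^{O(1)}$ a rational matrix $A$ with $nd$ columns and at most $\alpha nd$ rows such that
\[
\sum_{i=1}^n|\W_i|\ge\sqrt{(\alpha-\epsilon)n}\,|\w|\qquad\mbox{for all }\w\in\ker A.
\]
\end{theorem}
\begin{proof}
Take $\eta\le\epsilon/40$ and $\alpha_0=\alpha-4\eta$. Let $n_0\in[n/\eta,4n/\eta]$ be a power of $4$. Let $A_0$ be the matrix of Section \ref{sec:matrix} for $(n_0,\alpha_0)$, and let $d_0=n^{O(1)}$ be its block-length. Since $Y_0=T+7\eta\succeq0$, Lemma \ref{lem:step} gives $Y_J\succeq0$ for all admissible weights. So $A_0$ satisfies (\ref{eq:goal}). As $\|A_0\|=O(1)$, rounding its entries to $O(\log n)$ bits weakens (\ref{eq:goal}) by at most $\eta$. The inequality is preserved when $A_0$ is tensored with an identity matrix of any size.

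Let $\w\ne0$ be in the kernel of $A_0\otimes I$. Let $a_i$ be its block norms and $\bar a$ their average. The weights
\[
t_i=\eta+\frac{(1+\eta)\bar a}{a_i+\eta\bar a}
\]
are admissible. Therefore
\[
(\alpha_0-33\eta)|\w|^2\le\sum_it_ia_i^2\le\eta|\w|^2+(1+\eta)n_0\bar a^2,
\]
and so $\sum_ia_i\ge\sqrt{(\alpha-\epsilon)n_0}\,|\w|$.

It remains to adjust the sizes. Let $g=\lfloor n_0/n\rfloor$, choose $C$ with $n^C\ge gd_0/\eta$, and take $I$ of size $\lceil d/(gd_0)\rceil$. Form $n$ new blocks, each from $g$ old ones. Delete the unused columns, and enough others to leave blocks of length $d$. A null vector of the resulting matrix extends by zeros to a null vector of $A_0\otimes I$. By Cauchy--Schwarz, $\sum_i|\W_i|\ge g^{-1/2}\sum_ia_i$, which proves the inequality. The number of rows is at most $\alpha_0(1+2\eta)(1+\eta)nd\le\alpha nd$.
\end{proof}

To see what this means for recovery, let $\beta<1/2$ and $|S|\le\beta n$. Normalize $\w$ so that $\sum_i|\W_i|=1$, and suppose that the blocks in $S$ carry mass $\mu\ge\beta$. Cauchy--Schwarz on $S$ and on its complement gives
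\begin{equation}
n|\w|^2\ge\frac{n\mu^2}{|S|}+\frac{n(1-\mu)^2}{n-|S|}\ge1+\frac{(\mu-\beta)^2}{\beta(1-\beta)}.\label{eq:mass}
\end{equation}
At $\mu=1/2$ the right side equals $1/(4\beta(1-\beta))$. By (\ref{eq:kashin}) the left side is at most $1/(\alpha-\epsilon)$. Hence $\mu$ is at most a constant smaller than $1/2$ whenever $\alpha-\epsilon>4\beta(1-\beta)$.

\subsection{Constant block-length}

If the algorithm may subdivide the blocks, the expander technique of \cite{AEL} gives a much easier construction with constant $d$.

\begin{theorem}\label{thm:constant}
Let $0<\beta<1/2$ and $4\beta(1-\beta)<\alpha<1$. There are constants $\Delta,d_0$ and, for all large $n$, a polynomial-time constructible matrix with $n$ blocks of length $d=\Delta d_0$ and at most $\alpha nd$ rows, such that $\ell_2/\ell_1$-optimization over sub-blocks of length $d_0$ recovers every $\beta n$-block-sparse vector.
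\end{theorem}
\begin{proof}
Choose $\beta'\in(\beta,1/2)$ and $0<\epsilon<\alpha/4$ with $\alpha-3\epsilon>4\beta'(1-\beta')$. Take an explicit $\Delta$-regular bipartite multigraph with $n$ vertices on each side and second singular value at most $\theta\Delta$ \cite{HLW}, where $\theta$ is small and $\Delta$ is large. Its left vertices are the blocks and its edges are the sub-blocks. At each vertex apply a matrix from Theorem \ref{thm:main} to the $\Delta$ incident edges. Use $2\epsilon$ rows per column on the left and $\alpha-2\epsilon$ on the right.

Consider a null vector, and let the mass of an edge be the norm of its sub-block. By (\ref{eq:mass}) and (\ref{eq:kashin}) there are $\eta,\gamma>0$, independent of $\Delta$, with two properties. Any $\beta'\Delta$ edges at a right vertex carry at most a fraction $1/2-3\eta$ of its mass. Any $\gamma\Delta$ edges at any vertex carry at most a fraction $\eta$ of its mass.

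Let $S$ be a set of at most $\beta n$ left vertices. Let $R$ be the set of right vertices with more than $\beta'\Delta$ edges to $S$. The expander mixing lemma gives $|R|/n\le\theta^2/(\beta'-\beta)^2$. It also bounds the number of edges between a left set $S'$ and a set $R'\subseteq R$ by $(|R|/n+\theta)\Delta\max(|S'|,|R'|)$. For small $\theta$, every nonempty set of edges at $R$ therefore has an endpoint of degree at most $\gamma\Delta$. Removing such endpoints one at a time assigns each edge at $R$ to an endpoint, with at most $\gamma\Delta$ edges per vertex.

So the edges at $R$ carry at most a fraction $2\eta$ of the total mass, and the edges at $S$ carry at most $1/2-\eta$. Theorem \ref{thm:nsp}, applied to the sub-blocks, completes the proof.
\end{proof}

\section{Upper-bounding $\beta_s$ -- general $A$}\label{sec:upper}

We now show that (\ref{eq:curve}) cannot be passed. Let $\Psi$ be an absolute norm on $\R^n$, meaning one that is invariant under sign changes, and consider
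\begin{equation}
\min\ \Psi(|\X_1|,\dots,|\X_n|)\quad\mbox{subject to}\quad A\x=\y.\label{eq:psi}
\end{equation}
This covers (\ref{eq:l2l1}) as well as weighted, sorted and overlapping-group penalties. Let $\beta<1/2$ and $\alpha<4\beta(1-\beta)$. Suppose that $A$ has at most $\alpha nd$ rows and that every $\beta n$-block-sparse $\x$ solves (\ref{eq:psi}) for $\y=A\x$. We will reach a contradiction for large $n$. After rescaling the blocks, we may assume that $\Psi(e_i)=1$ for all coordinate vectors $e_i$.

\emph{A linear inequality.} Let $\mathcal K$ be the nonnegative part of the dual unit ball of $\Psi$. Fix an ordering of $[n]$ and a set $S$. Go through the indices in order, starting with the face $\mathcal F=\mathcal K$. At index $i$, record $s_i=\max_{t\in\mathcal F}t_i$. If $i\in S$, replace $\mathcal F$ by the set on which this maximum is attained. Then $0\le s_i\le1$, the first index has $s_i=1$, and $s_i$ does not depend on whether $i\in S$. We claim that
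\begin{equation}
\sum_{i\in S}s_i|\W_i|\le\sum_{i\notin S}s_i|\W_i|\qquad\mbox{if }|S|\le\beta n\mbox{ and }A\w=0.\label{eq:pred}
\end{equation}

Let $v_i=-|\W_i|$ on $S$ and $v_i=|\W_i|$ elsewhere. For $z$ positive on $S$ and zero elsewhere, let $\X_i$ have length $z_i$ and point opposite to $\W_i$ (in any direction if $\W_i=0$). For small $\theta>0$ the block norms of $\x+\theta\w$ are $z+\theta v$. Optimality of $\x$ thus implies that some maximizer $t$ of $\ip\cdot z$ over $\mathcal K$ has $\ip tv\ge0$.

Let $i$ be the first element of $S$, and apply this with $z=e_i+\theta z'$ as $\theta\to0$. Any limit of the maximizers lies in the face maximizing $t_i$, and maximizes $\ip\cdot{z'}$ over that face. So the same property holds for that face and the set $S\setminus\{i\}$. By induction, the final face contains a point $t$ with $\ip tv\ge0$. This point has $t_i=s_i$ on $S$ and $t_i\le s_i$ elsewhere, which proves (\ref{eq:pred}).

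\emph{A random null vector.} Let $\omega_1,\dots,\omega_n$ be independent Bernoulli variables with mean $p<\beta$, and let $S=\{i:\omega_i=1\}$. Define $a(1)=(1+b)/p$ and $a(0)=1/(1-p)$. At $b=0$ the ratio $\rho=(\E a)^2/\E a^2$ equals $4p(1-p)$. We can therefore fix $p<\beta$ and $b>0$ with $\alpha<\rho<1$. Let $\varphi_1=a/\sqrt{\E a^2}$, so that $\E\varphi_1=\sqrt\rho$. Complete it to an orthonormal basis $\varphi_0,\varphi_1$ of functions of one Bernoulli variable, with $\E\varphi_0=\sqrt{1-\rho}$.

For $R\subseteq[n]$, let $\nu(R)=\rho^{|R|}(1-\rho)^{n-|R|}$, and let $P_R$ project onto the null vectors supported on the blocks in $R$. Since $\tr P_R\ge(|R|-\alpha n)d$, there is a unit vector $g$ with $|\sum_R\nu(R)P_Rg|\ge\rho-\alpha$. Define
\[
\w(\omega)=\sum_R\sqrt{\nu(R)}\,\prod_{i\in R}\varphi_1(\omega_i)\prod_{i\notin R}\varphi_0(\omega_i)\;P_Rg\ \in\ker A.
\]
Orthonormality gives $\E|\w|^2\le1$, and the choice of $g$ gives $|\E\w|\ge\rho-\alpha$. Only sets $R$ containing $i$ contribute to block $i$. Hence $\W_i=a(\omega_i)\xi_i$, where $\xi_i$ does not depend on $\omega_i$.

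Choose the ordering uniformly and independently of $\omega$, and let $F=\sum_i(2\omega_i-1)s_i|\W_i|$. Each index comes first with probability $1/n$, so
\[
\E F=b\sum_i\E\,s_i|\xi_i|\ge\frac bn\sum_i\E|\xi_i|=\frac{b}{(2+b)n}\sum_i\E|\W_i|\ge\frac{b(\rho-\alpha)}{(2+b)n}.
\]
On the other hand, $F\le\sqrt n|\w|$ always, and $F\le0$ when $|S|\le\beta n$ by (\ref{eq:pred}). Cauchy--Schwarz and Hoeffding's inequality give $\E F\le\sqrt n\,e^{-(\beta-p)^2n}$. This is a contradiction once $n$ exceeds a constant that depends only on $\alpha$ and $\beta$.

The following theorem combines the two bounds.

\begin{theorem}[Exact strong threshold, attained deterministically]\label{thm:threshold}
Let $0<\alpha<1$ and $0<\beta<1/2$ be constants, and let $n$ be sufficiently large.
\begin{enumerate}
\item Let $\alpha>4\beta(1-\beta)$. There is $C=C(\alpha,\beta)$ such that, for every $d\ge n^C$, one can construct in deterministic time $(nd)^{O(1)}$ a matrix with at most $\alpha nd$ rows for which (\ref{eq:l2l1}) recovers every $\beta n$-block-sparse vector.
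\item Let $\alpha<4\beta(1-\beta)$. For every $d$, every matrix with at most $\alpha nd$ rows and every absolute norm $\Psi$, some $\beta n$-block-sparse $\x$ is not a solution of (\ref{eq:psi}) with $\y=A\x$. In particular this holds for (\ref{eq:l2l1}).
\end{enumerate}
\end{theorem}
\begin{proof}
The first part follows from Theorem \ref{thm:main}, inequality (\ref{eq:mass}) and Theorem \ref{thm:nsp}. The second was derived above.
\end{proof}

\section{Discussion}\label{sec:disc}

For blocks of polynomial length, $\ell_2/\ell_1$-optimization needs no randomness to reach its best possible strong threshold. One deterministic matrix handles all supports and all block directions up to $\frac12(1-\sqrt{1-\alpha})-\epsilon$.

The construction is of theoretical interest only. Its exponent $C$ is compounded over a number of rounds polynomial in $1/\epsilon$, and it is enormous. We have also not matched the Gaussian thresholds of (\ref{eq:l2l1}) itself at a fixed block-length, since Theorem \ref{thm:constant} changes the partition. In particular, the case $d=1$ is not settled here.

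The restriction on $d$ is tied to our method, in which each round enumerates seeds for a rotation of the whole space built so far. A natural next step is to obtain (\ref{eq:kashin}) with an absolute exponent $C$, and then with blocks shorter than $n$.

\end{document}
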